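# A Short Proof That MDL Clustering of Webpages Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blanco, Dalvi and Machanavajjhala cluster webpages by minimizing a description length with a cost $c$ per cluster and a cost $\alpha$ per data term. Their hardness theorem states that this problem is NP-hard, even with at most two terms per page. We prove it by a direct reduction from Independent Set, analyzed with one identity and three cases. As in the original argument, $\alpha$ is part of the input. The proof works for every fixed rational $c\ge 0$. We also show that if $\alpha>0$ is a fixed rational too, the problem is NP-hard with logarithmically many terms per page, and solvable in polynomial time with a bounded number.

## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

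Algorithms, Theory

## Keywords

structural clustering, minimum description length, NP-hardness

## 1. INTRODUCTION

Pages produced by one script tend to share terms, both in their URLs and in their content. Blanco, Dalvi and Machanavajjhala [1] turn this observation into an optimization problem, MDL-CLUSTERING. Terms common to a whole cluster are free, every other occurrence of a term costs $\alpha$, and each cluster costs $c$. In addition, each page pays for naming its cluster. Their case for a greedy heuristic rests on a hardness theorem [1, Theorem 3 and Sec. 5.2]: the problem is NP-hard, even when no page has more than two terms.

The argument in [1] encodes a hypergraph using two kinds of pages. It sets $c=0$ and takes $\alpha$ and a replication factor sufficiently large for the instance. Two lemmas then determine the shape of an optimal clustering, drawing on earlier results about local substructure and large components. An entropy minimization completes the argument.

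Apart from its length, this argument has a gap: the matching problem it starts from is, as defined there, solvable in polynomial time (see Sec. 6). The theorem is nevertheless true, and it needs none of these steps.

**Our Contributions** We compare each cluster with the alternative of leaving its pages unclustered. On our instances only one kind of cluster wins this comparison, so the optimum can be read off directly. For every fixed rational $c\ge0$, we prove the following, where $N$ is the number of pages.

1. With $\alpha$ part of the input, MDL-CLUSTERING is NP-hard even when every page has exactly two terms (Theorem 1). This is the theorem of [1]. The entire proof is in Secs. 4 and 5.1, and its only outside ingredient is the NP-hardness of Independent Set.

2. For every fixed rational $\alpha>0$, the problem is NP-hard with $O(\log N)$ terms per page (Theorem 2). This follows from the same reduction.

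3. For every fixed rational $\alpha>0$ and every fixed bound on the number of terms per page, the problem is solvable in polynomial time (Theorem 3). Hence, unless P = NP, the two-term result requires $\alpha$ to vary with the input.

## 2. OVERVIEW

We first describe the idea informally, with $c=0$. Treat the edges of a graph as pages, with the two endpoints of an edge as its terms.

Merging $m\ge2$ singleton clusters saves $\log m$ bits per page in cluster names. It costs $\alpha$ per page if the edges have a common endpoint, and $2\alpha$ per page otherwise. So edges with a common endpoint are worth merging only if there are more than $2^\alpha$ of them, and other edges only if there are more than $4^\alpha$.

We add pendant edges until each original vertex has degree exactly $2^\alpha+1$. For large enough $\alpha$, the whole graph then has fewer than $4^\alpha$ edges. The only clusters worth forming consist of *all* the edges at one original vertex. Two such clusters can coexist exactly when their vertices are nonadjacent.

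For example, take the path $x,y,z$ with $\alpha=2$, and raise all three degrees to 5. This gives 13 pages. A cluster without a common endpoint would need 17 pages to be profitable, and one with a common endpoint needs 5. An optimal clustering therefore contains the five edges at $x$ and the five edges at $z$ as two clusters, revealing the maximum independent set $\{x,z\}$.

## 3. PROBLEM DEFINITION

We use the model of [1], with logarithms in base 2. The input is a set $W$ of $N$ pages, where page $w$ carries a finite set $T(w)$ of terms. A *clustering* $C$ partitions $W$ into nonempty *clusters*. For a cluster $X$, let $script(X)=\bigcap_{w\in X}T(w)$. For $w\in X$, let $arity(w)=|T(w)\setminus script(X)|$. The description length of $C$ is

$$mdl(C)=c\,|C|+\sum_{X\in C}|X|\log\frac{N}{|X|}+\alpha\sum_{w\in W}arity(w). \tag{1}$$

PROBLEM 1. (MDL-CLUSTERING) *Find a clustering $C$ of $W$ for which $mdl(C)$ is smallest.*

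Throughout, $c\ge0$ is a fixed rational. The parameter $\alpha$ is called fixed in [1, Sec. 3], but the reduction in [1, Appendix B] chooses it according to the size of the instance. We treat both readings.

We reduce from INDEPENDENT SET: given a simple graph $G$ and an integer $r$, decide whether $G$ has $r$ pairwise nonadjacent vertices. This problem is NP-complete [5, 7]. We write $\iota(G)$ for the largest size of an independent set in $G$.

## 4. PROPERTIES OF THE OBJECTIVE

**Gain of a Cluster**

Suppose every page has exactly two terms. All pages of a cluster $X$ then have the same arity, $a(X)=2-|script(X)|$. Define

$$\varphi(x)=\log x+c\Bigl(1-\frac1x\Bigr),\qquad gain(X)=|X|\bigl(\varphi(|X|)-\alpha\,a(X)\bigr).$$

Since $|X|\varphi(|X|)=|X|\log|X|+c|X|-c$ and the cluster sizes sum to $N$, Eq. (1) becomes

$$mdl(C)=N\log N+cN-\sum_{X\in C}gain(X). \tag{2}$$

An optimal clustering is thus one of maximum total gain.

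**Growth of $\varphi$**

For $x\ge1$, the function $\varphi$ is strictly increasing, $\varphi(1)=0$, and

$$\varphi(x^2)\le2\varphi(x), \tag{3}$$

because $1-1/x^2=(1+1/x)(1-1/x)\le2(1-1/x)$. In the case $c=0$ considered in [1], $\varphi$ is just the logarithm.

## 5. FINDING OPTIMAL CLUSTERINGS

We prove the hardness theorem in Sec. 5.1. The remaining two subsections examine what happens when $\alpha$ is fixed.

### 5.1 Two-Term Webpages: Hardness

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices. Take an integer $b$ and a number $\alpha$ with

$$b>n\qquad\text{and}\qquad\varphi(b)\le\alpha<\varphi(b+1). \tag{4}$$

Attach new leaves to each $v\in V$ until its degree is exactly $b+1$. Let $W_G$ have one page for each edge of the resulting graph, whose terms are the two endpoints of that edge. Then

$$N\le n(b+1)\le(b-1)(b+1)<b^2.$$

For $v\in V$, the *star* $S_v$ is the set of all $b+1$ pages containing $v$. Put $\gamma=(b+1)(\varphi(b+1)-\alpha)$, which is positive by (4).

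LEMMA 5.1. *Stars have gain $\gamma$, singletons have gain $0$, and every other cluster has gain at most $0$.*

PROOF. Let $X$ be a cluster. There are three cases.

- *$a(X)=0$.* Distinct edges cannot share both endpoints, so this case occurs exactly when $|X|=1$. The gain is $\varphi(1)=0$.
- *$a(X)=1$.* Then $X$ has at least two edges, with a common endpoint $v$. This endpoint is not a leaf, so $v\in V$ and $X\subseteq S_v$. If $X=S_v$, the gain is $\gamma$. Otherwise $\varphi(|X|)\le\varphi(b)\le\alpha$, and the gain is at most $0$.
- *$a(X)=2$.* By (3), $\varphi(|X|)\le\varphi(b^2)\le2\varphi(b)\le2\alpha$, and the gain is at most $0$. □

LEMMA 5.2. *Every optimal clustering of $W_G$ contains exactly $\iota(G)$ stars, and its total gain is $\gamma\,\iota(G)$.*

PROOF. Two stars $S_u,S_v$ are disjoint exactly when $u$ and $v$ are distinct and nonadjacent. So a clustering has some number $j\le\iota(G)$ of stars, and by Lemma 5.1 its total gain is at most $\gamma j$. On the other hand, the stars of a maximum independent set, with all remaining pages as singletons, have total gain $\gamma\,\iota(G)$. □

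Now let $b$ be the least power of two greater than $n$, and let $\alpha=\varphi(b)$. Then (4) holds, $\alpha$ is a rational with $O(\log n)$ bits, and $W_G$ has $O(n^2)$ pages. The instance can be built in polynomial time, and counting the stars in an optimal clustering gives $\iota(G)$. This proves the theorem.

THEOREM 1. *For every fixed rational $c\ge0$,* MDL-CLUSTERING *with $\alpha$ part of the input is NP-hard, even when every page has exactly two terms.*

*Remark.* The same instances show that deciding whether some clustering has $mdl(C)\le\theta$, for a given rational $\theta$, is NP-hard. With $\alpha=\varphi(b)$ we have $\gamma\ge(b+1)\log(1+1/b)>1$. Compute a rational $\theta$ within $1/2$ of $N\log N+cN-\gamma(r-\tfrac12)$. By Eq. (2) and Lemma 5.2, the optimum is at most $\theta$ exactly when $\iota(G)\ge r$.

### 5.2 Fixed Parameters: Hardness

Replacing every term by $K$ distinct copies multiplies every arity by $K$. In Eq. (1), this has the same effect as multiplying $\alpha$ by $K$. Since our reduction only needs $\alpha=O(\log n)$, a logarithmic number of copies suffices.

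THEOREM 2. *For all fixed rationals $c\ge0$ and $\alpha>0$,* MDL-CLUSTERING *is NP-hard, even when every page has $O(\log N)$ terms.*

Appendix A gives the choice of $K$ and $b$.

### 5.3 Fixed Parameters and Few Terms: An Algorithm

The restrictions in Theorems 1 and 2 cannot be imposed together unless P = NP. The reason is that an optimal clustering then has a large cluster of a very specific form. For a set $S$ of terms, let $W(S)=\{w\in W: S\subseteq T(w)\}$.

LEMMA 5.3. *Let $\alpha>0$, and let $W$ be a nonempty set of pages with at most $t$ terms each. Every optimal clustering of $W$ has a cluster $X$ with $|X|\ge2^{-\alpha t}N$ and $X=W(script(X))$.*

For fixed $\alpha$ and $t$ there are only a constant number of candidates for $X$, and removing one shrinks the instance by a constant factor. We can therefore try all of them recursively.

THEOREM 3. *For all fixed rationals $c\ge0$ and $\alpha>0$ and every fixed integer $t\ge1$,* MDL-CLUSTERING *is solvable in polynomial time on pages with at most $t$ terms.*

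Both proofs are in Appendix A. The exponent of the running time depends on $\alpha$ and $t$, and we do not propose this as a practical algorithm.

## 6. RELATED WORK

The problem and its hardness theorem are due to Blanco et al. [1], and we know of no other proof of that theorem. Their reduction starts from the question of whether a 3-uniform hypergraph of maximum degree 2 has a perfect matching. This question is in P, as noted in [5, problem SP2]. Indeed, a vertex lying in at most two edges is covered exactly once if and only if it is covered an odd number of times. Perfect matchings are therefore the solutions of a linear system over $GF(2)$. The work cited in [1] for hardness, by Chlebík and Chlebíková [4], concerns *maximum* matchings in such hypergraphs. As written, the reduction in [1] thus does not establish NP-hardness.

The closest other problem is minimum entropy orientation, a special case of the minimum entropy set cover problem of Halperin and Karp [6]. It also groups edges by a common endpoint and charges the entropy of the group sizes. Cardinal, Fiorini and Joret [3] prove it NP-hard, even on planar graphs, using a six-vertex gadget and a dominance argument on degree sequences. Their objective has no arity cost. In our setting this cost lets singletons do at least as well as any incomplete star, so no such comparison of degree sequences is needed.

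Encoding independent sets as disjoint stars is the classical reduction to Set Packing, which goes back to Karp [7]. Borsik and Madarasi [2] use the same correspondence to show that maximizing the number of vertices of in-degree zero, or of full in-degree, in an orientation is APX-hard on cubic graphs. Equalizing degrees with pendant edges is also a standard device. What we add is the choice (4), which makes the description length count exactly the complete stars. In the appendix, the additivity of the objective is the local substructure property of [1], and the exchange step is a standard convexity argument of the kind used in [3].

## 7. CONCLUSIONS

With $\alpha$ part of the input, two-term MDL-CLUSTERING is NP-hard for a simple reason: $\alpha$ can be set so that complete stars are the only profitable clusters. With fixed rational parameters $c\ge0$ and $\alpha>0$, the problem is NP-hard for logarithmically many terms per page and polynomial for a bounded number. We leave open its complexity between these two regimes.

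# APPENDIX

## A. PROOFS FOR FIXED PARAMETERS

Theorem 1 does not depend on this appendix.

PROOF OF THEOREM 2. Given $G$ with $n$ vertices, let $2^\ell$ be the least power of two greater than $n$, and put $K=\lceil\varphi(2^\ell)/\alpha\rceil=O(\log n)$. Let $b$ be the largest integer with $\varphi(b)\le K\alpha$. Then $b\ge2^\ell>n$, so (4) holds with $K\alpha$ in place of $\alpha$.

Since $\log b\le K\alpha<\ell+c+\alpha$, we have $b=O(n)$, and we can find $b$ by testing successive integers $x$. Each test $\varphi(x)\le K\alpha$ has the form $\log x\le p/q$, for integers $p$ and $q>0$ of polynomial magnitude. It is decided exactly by comparing $x^q$ with $2^p$.

Build $W_G$ with this $b$, and replace each term by $K$ distinct copies. Every clustering has the same cost in the new instance under $\alpha$ as in $W_G$ under $K\alpha$. By Lemma 5.2, an optimal clustering reveals $\iota(G)$. Each page has $2K$ terms, which is $O(\log N)$ because $N>n$. □

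For the remaining proofs, define

$$\lambda(X)=\log|X|+\alpha\,|script(X)|,\qquad score(X)=|X|\,\lambda(X)-c.$$

By Eq. (1), $mdl(C)=N\log N+\alpha\sum_w|T(w)|-\sum_{X\in C}score(X)$. An optimal clustering is thus one of maximum total score.

PROOF OF LEMMA 5.3. Let $C$ be optimal, and choose $X\in C$ with the largest $\lambda(X)$. Comparing $C$ with the clustering $\{W\}$ gives

$$N\lambda(X)-c\ \ge\ \sum_{Y\in C}score(Y)\ \ge\ score(W)\ \ge\ N\log N-c.$$

Hence $\log|X|+\alpha t\ge\lambda(X)\ge\log N$, which is the size bound.

Clearly $X\subseteq W(script(X))$. Suppose a page $w$ of another cluster $Y$ also contains $script(X)$, and move $w$ to $X$. The derivative of $x\log x$ is $\log x+\log e$, which is strictly increasing.

- The script of $X$ is unchanged, so its score rises by more than $\lambda(X)+\log e$.
- If $|Y|\ge2$, the script of $Y$ can only grow, so its score falls by at most $\lambda(Y)+\log e$.
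- If $|Y|=1$, the cluster $Y$ disappears, and the loss is $\lambda(Y)-c\le\lambda(Y)$.

Since $\lambda(X)\ge\lambda(Y)$, the total score strictly increases. This contradicts the optimality of $C$. □

PROOF OF THEOREM 3. Put $\varepsilon=2^{-\lceil\alpha t\rceil}$. If $W$ is empty, return the empty clustering. Otherwise, list all term sets $S$ with $|W(S)|\ge\varepsilon|W|$ by examining the subsets of each $T(w)$. For each such $S$, cluster $W\setminus W(S)$ recursively and add the cluster $W(S)$. Return a result of maximum total score.

By Lemma 5.3, some listed $W(S)$ belongs to an optimal clustering. The score of a cluster depends on that cluster alone, so $W(S)$ together with any optimal clustering of $W\setminus W(S)$ is optimal. Correctness follows by induction on $|W|$.

There are at most $2^t|W|$ pairs $(w,S)$ with $S\subseteq T(w)$, so at most $2^t/\varepsilon$ sets are listed. Each recursive call keeps at most a fraction $1-\varepsilon$ of the pages, so the depth is $O(\log N)$. Constant branching and logarithmic depth give polynomially many calls.

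Finally, let $q$ be a common denominator of $c$ and $\alpha$. For any total score $\sigma$, the number $2^{q\sigma}$ is a rational with $O(N\log N)$ bits that can be computed directly from the clustering. Total scores can therefore be compared exactly in polynomial time. □
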